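\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof\,\,}}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A One--Step Analysis of Matrix Completion via Randomized Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low--rank matrix can be recovered from a few of its rows and columns, provided that spanning columns are easy to find. Zhu, So and Ye made this precise in 2009. They showed that with probability at least $1-r\delta$, their randomized basis pursuit (RBP) algorithm recovers a $k$--stable $m\times n$ matrix of rank $r$ from at most $nr+(k+1)^{-1}mnr(1+\ln(1/\delta))$ entries. In this paper we derive their theorem, with the same hypotheses and constants, from one inequality about a single draw: the expected number of missing basis columns shrinks by a fixed factor. The epochs, geometric waiting times, tail lemma and union bound of the original proof are not needed. The same step also saves a factor of $r$ for incoherent matrices, and it makes the logarithmic factor additive for stable ones.
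\end{abstract}

\section{Introduction}
In many applications one needs all of a large matrix but can afford to measure only a small part of it. Two familiar cases are the following:
\begin{itemize}
\item {\bf Sensor Localization.} The squared distances between points in the plane form a matrix of rank at most four, and each entry costs one measurement.
\item {\bf Preference Prediction.} A table of ratings is often modeled as a low--rank matrix, and each entry costs one question to a user.
\end{itemize}
Suppose, then, that $A\in\R^{m\times n}$ has known rank $r\ge1$ and that we may choose which entries to read. Such matrices depend on $r(m+n-r)$ parameters, which suggests how many entries to aim for. Low rank alone does not make this target attainable, since a matrix with a single non--zero entry forces us to search for that entry. Zhu, So and Ye \cite{ZSY09} showed that one can come close to it if the rank of $A$ survives the deletion of any $k$ columns, where $k$ is proportional to $n$. The question that concerns us is how little is needed to prove this.

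\subsection{Related Work}
Cand\`es and Recht \cite{CR09} and Cand\`es and Tao \cite{CT10} recovered matrices of low {\it coherence} from random entries by convex optimization. The RBP algorithm of \cite{ZSY09} instead reads random columns until it holds a basis, and then reads $r$ rows. Its main guarantee \cite[Theorem 4]{ZSY09} is proved by cutting the run into $r$ epochs, one for each basis column. Given the past, the length of an epoch is geometric, with a parameter that is itself random. A separate lemma bounds the tail of such a variable, a union bound combines the epochs, and the $r$ thresholds are then estimated and added. This is the simplest earlier proof of the theorem that we know.

Other adaptive algorithms were later analyzed under coherence assumptions \cite{KS14,BZ16}. Ramazanli and P\'oczos \cite{RP20} used instead the smallest support of a non--zero vector in the row or column space; for the row space of a $k$--stable matrix, this has size $k+1$. They treat a different algorithm, by means of an auxiliary process and a counting argument. For matrices of coherence $\mu$, it is known that $O(\mu r\log(r/\epsilon))$ uniformly drawn columns span the column space with probability $1-\epsilon$ (see, e.g., \cite{JZ14,HH20}). This does not cover stable matrices, whose coherence can be nearly maximal (Example \ref{exam:vdm}).

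The method we use is not new. Turning an expected proportional decrease into a tail bound by Markov's inequality is Doerr and Goldberg's proof \cite{DG10} of the multiplicative drift theorem of Doerr, Johannsen and Winzen \cite{DJW12}. Following the expected rank of a random sample is familiar from work on matroids with many disjoint bases; see Karger \cite{K98} for the sampling theorem, and C\u{a}linescu, Chekuri and Vondr\'ak \cite{CCV09} for an argument of this type. In matrix completion, the closest argument is that of Hariri \cite[Section 3]{H26}, who follows the codimension of the sampled span using orthogonal projections. There the sampling probabilities are the leverage scores of the matrix, which the RBP algorithm does not know.

\subsection{Our Contribution}
We observe that stability gives a proportional decrease directly, with no disjoint bases, leverage scores or projections. If $d\ge1$ basis columns are missing, then the next draw finds one with probability at least $(k+1)/n$, as was noted in \cite{ZSY09}. We {\it weaken} this bound to:
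$$ \frac{k+1}{n}\cdot\frac{d}{r} $$
The weaker bound is linear in $d$ and remains true at $d=0$. It can therefore be averaged over all runs, whether or not they have finished, and there is no need to ask when each basis column was found. What comes out is the full theorem of Zhu, So and Ye, with a slightly smaller number of draws. The proof quotes no result from the works above.

\subsection{Outline of the Paper}
Section \ref{sec:stable} recalls stability and compares it with coherence. Section \ref{sec:RBP} describes the algorithm. The main proof is in Section \ref{sec:main} and uses only Definition \ref{def:stable} and that description. We then treat the runtime and two refinements, and close in Section \ref{sec:concl}.

\section{Stable Matrices} \label{sec:stable}
Throughout, $A\in\R^{m\times n}$ has rank $r\ge1$ and columns $a_1,\ldots,a_n$. We write $A_S$ for the sub--matrix with column set $S$, $A_{I,*}$ for the one with row set $I$, and $A_{I,S}$ for their intersection. A column of $A$ is {\it new} for $S$ if it lies outside the column span of $A_S$.

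\begin{defn}[\cite{ZSY09}] \label{def:stable}
Let $0\le k\le n-r$. The matrix $A$ is \emph{$k$--stable} if the least number of columns whose deletion lowers its rank is $k+1$.
\end{defn}

\subsection{Comparison with Coherence}
Let $A=U\Sigma V^T$ be a compact singular value decomposition, and let $v_1,\ldots,v_n\in\R^r$ be the columns of $V^T$. The {\it coherence} of the row space of $A$ is $\mu=(n/r)\max_j\|v_j\|_2^2$, and it lies between $1$ and $n/r$. The following proposition contains \cite[Theorem 1]{ZSY09}, whose statement for rows follows by transposing. The projection argument is of the kind used in \cite[Section 3]{H26}.

\begin{prop} \label{prop:coh}
If $\rank A_S=r-d$, then at least $nd/(\mu r)$ columns are new for $S$. In particular, if $k\mu r<n$, then $A$ is $s$--stable for some $s\ge k$.
\end{prop}
\begin{proof}
Let $Q$ be the orthogonal projection of $\R^r$ onto $\{v_j:j\in S\}^\perp$. Since $a_j=U\Sigma v_j$ and $U\Sigma$ is injective, $Q$ has rank $d$, and $Qv_j\ne0$ exactly when $a_j$ is new. If there are $\nu$ new columns, then $\sum_jv_jv_j^T=I_r$ gives:
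$$ d=\tr Q=\sum_{j=1}^n\|Qv_j\|_2^2\le\frac{\nu\mu r}{n} $$
If $S$ omits at most $k$ indices, then $\nu\le k$, so $k\mu r<n$ forces $d=0$.
\end{proof}

\noindent As pointed out in \cite{ZSY09}, there is no converse.
\begin{exam} \label{exam:vdm}
Take an $r\times n$ Vandermonde matrix with distinct nodes, and multiply its first column by $M>0$. Any $r$ columns are independent, so the matrix is $(n-r)$--stable. However, its first row is $(M,1,\ldots,1)$, so $\|v_1\|_2^2\ge M^2/(M^2+n-1)$ and $\mu\to n/r$ as $M\to\infty$.
\end{exam}

\section{The RBP Algorithm and Its Analysis} \label{sec:RBP}
The algorithm of \cite{ZSY09} can be written as follows. We leave out its test for an empty pool of columns, which is never triggered because $r\le n$.

\medskip
\noindent\underline{\sc Randomized Basis Pursuit (Zhu, So and Ye)}

\smallskip
\noindent\underline{Input}: The rank $r$, and access to the entries of $A$.
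\begin{enumerate}
\item Set $S\leftarrow\emptyset$.
\item While $|S|<r$: draw $j$ uniformly from $\{1,\ldots,n\}\setminus S$, read $a_j$, and add $j$ to $S$ if $a_j$ is new for $S$.
\item Choose a set $I$ of $r$ row indices for which $A_{I,S}$ is invertible.
\item Read the rows indexed by $I$, and return $A_SA_{I,S}^{-1}A_{I,*}$.
\end{enumerate}
We let $Y$ denote the number of draws made in Step 2.

\subsection{Sampling Complexity} \label{sec:main}
We now prove the main theorem of \cite{ZSY09} (Theorem 4 there).

\begin{thm} \label{thm:main}
Let $A\in\R^{m\times n}$ be $k$--stable of rank $r$, and let $0<\delta<1$. With probability at least $1-r\delta$, the RBP algorithm returns $A$ after reading at most
$$ nr+\frac{mnr}{k+1}\left(1+\ln\frac1\delta\right) $$
entries.
\end{thm}
\begin{proof}
Put $\tau=nr/(k+1)\ge1$. Let $d_t$ be the value of $r-|S|$ after $t$ draws, with $d_t=0$ once Step 2 has ended.

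Given the past, $d_t$ drops by one at the next step with probability at least $d_t/\tau$. This is trivial if $d_t=0$. Otherwise, deleting the new columns would lower the rank of $A$, so there are at least $k+1$ of them, and one is drawn with probability at least $(k+1)/n=r/\tau\ge d_t/\tau$. Hence $\E d_{t+1}\le(1-1/\tau)\,\E d_t$, and so:
\begin{equation} \label{eq:main}
\Pr(Y>t)=\Pr(d_t\ge1)\le\E d_t\le re^{-t/\tau}
\end{equation}
Thus, with probability at least $1-r\delta$, we have $Y\le\lceil\tau\ln(1/\delta)\rceil\le\tau(1+\ln(1/\delta))$. The algorithm reads at most $nr+mY$ entries, which gives the stated count.

When Step 2 ends, the columns of $A_S$ form a basis of the column space. Hence the set $I$ exists, and $A=A_SX$ for some $X$. Then $A_{I,*}=A_{I,S}X$, so the output is $A_SX=A$.
\end{proof}

\subsection{Computational Complexity}
For completeness, we also recover the runtime bound \cite[Theorem 5]{ZSY09}, by the same routine count of arithmetic operations.

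\begin{thm} \label{thm:time}
In Theorem \ref{thm:main} one may also require, at no cost in probability, that the algorithm perform $O((k+1)^{-1}mnr^2\ln(1/\delta)+mnr)$ operations.
\end{thm}
\begin{proof}
Keep a basis of the column span of $A_S$ in echelon form. Testing a column, and inserting it if it is new, then takes $O(mr)$ operations. Steps 3 and 4 take $O(mr^2+r^3+mnr)=O(mnr)$ operations by Gaussian elimination and matrix multiplication. The total is $O(mrY+mnr)$, and $Y\le1+\tau\ln(1/\delta)$ on the event in the previous proof.
\end{proof}

\noindent For $m=n$, $k=\Omega(n)$ and $\delta=n^{-4}$, we obtain the bounds announced in \cite{ZSY09}: $O(nr\log n)$ entries and $O(nr^2\log n+n^2r)$ operations, with probability at least $1-n^{-3}$.

\subsection{Two Refinements}
The step behind (\ref{eq:main}) gives more with almost no change.

\begin{thm} \label{thm:more}
Let $A$ be $k$--stable of rank $r$, let its row space have coherence $\mu$, and let $0<\epsilon<1$. Each of the following holds with probability at least $1-\epsilon$:
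$$ \mbox{\rm(a)}\quad Y\le\left\lceil\mu r\ln\frac r\epsilon\right\rceil
\qquad\qquad
\mbox{\rm(b)}\quad Y\le\left\lceil\frac{2n}{k+1}\left(r\ln2+\ln\frac1\epsilon\right)\right\rceil $$
\end{thm}
\begin{proof}
(a) By Proposition \ref{prop:coh}, $d_t$ drops with conditional probability at least $d_t/(\mu r)$. Thus (\ref{eq:main}) holds with $\mu r$ in place of $\tau$.

(b) Put $w_t=2^{d_t}-1$. If $d_t\ge1$, then with conditional probability at least $(k+1)/n$, the next draw lowers $w_t$ by $2^{d_t-1}\ge w_t/2$. Hence $\E w_{t+1}\le(1-(k+1)/(2n))\,\E w_t$, and so $\Pr(Y>t)\le\E w_t\le2^re^{-t(k+1)/(2n)}$.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item Passing from coherence to stability and then applying Theorem \ref{thm:main}, as in \cite{ZSY09}, gives only $\tau\le\mu r^2$. Part (a) removes the extra factor of $r$ and agrees with the order known from \cite{JZ14,HH20}.
\item For $m=n$, $k=\Omega(n)$ and $\epsilon=n^{-3}$, part (b) gives $O(nr+n\log n)$ entries. This is within a constant factor of the parameter count $r(2n-r)$ once $r\ge\log n$. A term of the form $r+\log(1/\epsilon)$ also appears, for a different algorithm, in \cite{RP20}.
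\end{enumerate}

\section{Conclusion} \label{sec:concl}
We have shown that the sampling guarantee of Zhu, So and Ye follows from the inequality $\E d_{t+1}\le(1-1/\tau)\,\E d_t$ for the number of missing basis columns. Stability supplies it with $\tau=nr/(k+1)$, and coherence with $\tau=\mu r$. Since rank is sensitive to arbitrarily small perturbations, the argument concerns exact entries only. It would be interesting to find a quantity that can take the place of $d_t$ when the entries are noisy.

\end{document}
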